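\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{conjecture}{Conjecture}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}

\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\barmu}{\bar{\mu}}
\newcommand{\vb}{\bar{v}}
\newcommand{\negl}{O(d^{-\infty})}
\newcommand{\Tmix}{T_{\mathrm{mix}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\title{Sharp bounds for the zigzag sampling algorithm without a warm start}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
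We study the zigzag sampling algorithm for strongly log-concave distributions, started from a Gaussian at the mode. Earlier lower bounds on its mixing time that grow with the dimension place some coordinate far from equilibrium at time zero. We show that the process can create such coordinates by itself. We construct a target whose mean and mode agree up to a negligible error, and on which the sampler needs $\widetilde\Omega(\kappa^{2/3}d^{4/3})$ bouncing events. Here $d$ is the dimension and $\kappa$ is the condition number, with $\mathrm{polylog}\,d\le\kappa\le d/\mathrm{polylog}\,d$. We prove a matching upper bound for every target whose mean is close to its mode. For these targets the dimension dependence of the best known mixing time drops from $d^{1/2}$ to $d^{1/3}$. Without a condition on the mean, we show that $d^{1/2}$ is sharp for this start.
\end{abstract}

\section{Introduction and Main Results}

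Guarantees for high-dimensional Monte Carlo sampling often assume a warm start, that is, an initial distribution already comparable to the target. For the overdamped Langevin dynamics on a strongly log-concave target the assumption is unnecessary. Relative entropy decays at a dimension-free rate, so an explicit Gaussian initialization costs only a logarithm of the dimension.

\smallskip

The situation is less clear for the zigzag process \cite{BFR}, a piecewise deterministic Markov process (PDMP) that can be simulated without time discretization. Lu and Wang \cite{LW} proved that it produces a sample with $\widetilde O(\kappa^2d^{3/2})$ partial derivatives of the potential, given a warm start. They regarded the warm start as a technical requirement tied to the $\chi^2$ divergence. They also conjectured an entropy estimate under which the running time from a Gaussian start would be logarithmic in $d$. That estimate is now known to fail \cite{MW}, because a coordinate that starts far away can only return at bounded mean speed.

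This obstruction suggests a cheap substitute for a warm start: begin near the mean of the target, so that no coordinate has far to go. In this paper we determine what the substitute achieves. In the worst case it lowers the running time from order $d^{1/2}$ to order $d^{1/3}$, and no further.

\subsection{Algorithm and Assumptions}

The target is $\ud\mu\propto e^{-U(x)}\ud x$ on $\R^d$, and we work in the setting of \cite{LW}.

\begin{assumption}\label{as:U}
The potential $U\in C^2(\R^d)$ satisfies $m\Id\le\nabla^2U\le L\Id$ with $m>0$. It is minimized at $0$, and $U(0)=0$. We put $\kappa=L/m$.
\end{assumption}

Let $\nu=\mathcal N(0,\Id)$. The zigzag process $(X_t,V_t)$ has generator
\begin{equation*}
\mathcal Lh=v\cdot\nabla_xh+\sum_{i=1}^d(v_i\partial_iU)_+\bigl(h(x,v-2v_ie_i)-h\bigr)+\lambda\Bigl(\int h(x,\cdot)\ud\nu-h\Bigr)
\end{equation*}
and preserves $\barmu=\mu\otimes\nu$. The sum describes bouncing events and the last term describes refreshments. As in \cite{LW}, we take $\lambda=\sqrt L$ and write $\rho(X)$ for the law of $X$. Unless stated otherwise, the initial law is the \emph{feasible start}
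\begin{equation}\label{eq:start}
\barmu_0=\mathcal N(0,L^{-1}\Id)\otimes\nu,\qquad\text{which satisfies}\qquad\barmu_0\le\kappa^{d/2}\barmu .
\end{equation}
Let $\Tmix$ be the smallest $T$ such that $\TV(\rho(X_t),\mu)\le\frac14$ for all $t\ge T$. We measure the gap between the mean $\bar x=\int x\ud\mu$ and the mode by
\[
\Delta=\sqrt L\,|\bar x|_\infty .
\]
Since $\int|x|^2\ud\mu\le d/m$, we always have $\Delta\le\sqrt{\kappa d}$. If $U$ is even, then $\Delta=0$.

Poisson thinning evaluates one partial derivative for each proposed bouncing event. The number of actual bouncing events is therefore a lower bound on the cost of \cite[Algorithm 1]{LW}, and it remains one however the thinning bound is improved.

\subsection{Main Results}

Throughout, $c$ and $C$ are positive universal constants, $d$ exceeds a universal constant, and tildes hide powers of $\log d$. Our first result is the example.

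\begin{theorem}\label{thm:lower}
Let $\log^{50}d\le\kappa\le d\log^{-50}d$. There is a smooth potential satisfying Assumption~\ref{as:U} with the following properties.
\begin{enumerate}
\item[(a)] $\Delta\le1/d$, and $\mu$ is within total variation distance $1/d$ of a centered product Gaussian.
\item[(b)] $\TV(\rho(X_t),\mu)\ge1-1/d$ whenever $\sqrt L\,t\le\kappa^{2/3}d^{1/3}\log^{-29}d$.
\item[(c)] For every $T$, the expected number of bouncing events in $[0,T]$ is at least $d\sqrt LT/(2\pi)$.
\end{enumerate}
\end{theorem}

The second result shows that no target with small $\Delta$ is much worse. It replaces the exponential entropy decay conjectured in \cite{LW} by decay of order $1/t$.

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{as:U} hold with $\kappa\le d$. For $0<\sqrt L\,t\le d^2$,
\begin{equation}\label{eq:decay}
\KL(\rho(X_t,V_t)\,\Vert\,\barmu)\le C\,\frac{(\kappa+\Delta)\log^{16}d}{\sqrt L\,t}\,\KL(\barmu_0\,\Vert\,\barmu)+d^{-10}.
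\end{equation}
Moreover, for $\varepsilon\in[\frac1d,\frac12]$ we have $\TV(\rho(X_t,V_t),\barmu)\le\varepsilon$ whenever
\begin{equation*}
\sqrt L\,t\ge C\Bigl(\frac{\kappa(\kappa+\Delta)d}{\varepsilon}\Bigr)^{1/3}\log^{17}d .
\end{equation*}
\end{theorem}

\begin{corollary}\label{cor}
Let $\kappa$ be as in Theorem~\ref{thm:lower}. In the worst case over potentials satisfying Assumption~\ref{as:U} and $\Delta\le\kappa$, we have $\sqrt L\,\Tmix=\widetilde\Theta(\kappa^{2/3}d^{1/3})$, and the expected number of bouncing events before $\Tmix$ is $\widetilde\Theta(\kappa^{2/3}d^{4/3})$.
\end{corollary}

\begin{proof}
Only the upper bound on the number of events is missing, and we argue as in \cite{LL1}. Take $L=1$ and $h=U+v\cdot\nabla U$. Then $\mathcal Lh\le|v|^2-2\sum_i(v_i\partial_iU)_+^2$. Also $\int h\ud\barmu_0\le d/2$, and $h\ge-|v|^2/2$ because $|\nabla U|^2\le2U$. By Dynkin's formula, the expected integral over $[0,T]$ of the sum of the squared rates is at most $d(T+1)/2$. By Cauchy--Schwarz, at most $dT$ events are expected when $T\ge1$.
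\end{proof}

Windowed thinning \cite{LL1} simulates the process from \eqref{eq:start} with $O(d^{5/4}\sqrt LT)$ expected partial derivatives when $\sqrt LT\ge1$. For $\Delta\le\kappa\le d$ and fixed accuracy, Theorem~\ref{thm:upper} thus gives a cost equivalent to $\widetilde O(\kappa^{2/3}d^{7/12})$ gradients. The previous bound for the zigzag sampler in this range of $\kappa$ was $\widetilde O(\kappa^{1/2}d^{3/4})$ \cite{LL3}.

With no condition on $\Delta$, Theorem~\ref{thm:upper} gives $\sqrt L\,\Tmix=\widetilde O(\sqrt{\kappa d})$. A much simpler example shows that this is sharp too.

\begin{proposition}\label{prop:gap}
For every $\kappa\ge3$ there is a smooth potential satisfying Assumption~\ref{as:U} such that, for every refreshing rate $\lambda\ge0$, property (c) holds and $\TV(\rho(X_t),\mu)\ge\frac34$ whenever $\sqrt L\,t\le c\sqrt{\kappa d}$.
\end{proposition}

In particular, no implementation by thinning can beat the factor $d^{3/2}$ of \cite{LW} from the feasible start on general targets.

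\smallskip

Here is a heuristic explanation of the exponent $1/3$, ignoring $\kappa$. A coordinate with a large partial derivative moves downhill at mean speed $\vb=\sqrt{2/\pi}$, whatever the size of that derivative. The excess energy $E$ should then obey $E'=-\vb|\nabla U|_1$. If all coordinates start near their means, then $|X_t|_\infty\lesssim\vb t$, and convexity gives
\begin{equation}\label{eq:heur}
E\le|X_t|_\infty|\nabla U|_1\le-tE' .
\end{equation}
So $E$ decays at least like $d/t$. A coordinate at distance $t$ has energy $t^2$, which is available only while $t\lesssim d^{1/3}$. Our example makes \eqref{eq:heur} nearly an equality at all times. Smaller and smaller groups of coordinates run away from the mean at full speed, and each group hands most of its energy to the next one as it turns back.

\subsection{Previous Works}

Dimension-free $L^2$ convergence rates for the zigzag process were obtained in \cite{ADNR,LW0}. The rate $m/\sqrt L$ of \cite{LW0} gives $\sqrt L\,\Tmix=\widetilde O(\kappa d)$, which is the bound used in \cite{LL1}. Monmarch\'e and Wang \cite{MW} disproved \cite[Conjecture 1]{LW} with heavy-tailed initial laws.

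The closest work is that of Lu and Luo \cite{LL3}. With a tuned refreshing rate they prove $\sqrt L\,\Tmix=\widetilde O(\kappa+\sqrt{\kappa d})$. They show that this is sharp over all initial laws with R\'enyi divergence of order $d$, and they point out that this sharpness does not concern the Gaussian start specifically. Their dimension-dependent example displaces the initial law along one axis. Proposition~\ref{prop:gap} uses the same speed limit, but displaces the mean of the target. The speed limit gives no such bound when $\Delta$ is small, and Theorem~\ref{thm:lower} rests on a different mechanism.

\smallskip

Scaling limits for Gaussian targets are derived in \cite{BKR}. Fixed-dimensional fluid limits, in which a coordinate moves with velocity $-\operatorname{sgn}\partial_iU$, are studied in \cite{ABKR}. Lemma~\ref{lem:motion} is a quantitative version of that picture. Pairing a slowly growing norm with the dual norm of the gradient, as in \eqref{eq:heur}, is familiar from the analysis of greedy algorithms \cite{DT}.

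The proof of Theorem~\ref{thm:upper} uses the Wasserstein corrector that Lu \cite{Lu} introduced for the underdamped Langevin dynamics. It has since been applied to randomized Hamiltonian Monte Carlo \cite{MW} and, with an additive remainder, to the bouncy particle sampler \cite{LL2}. Our addition is Lemma~\ref{lem:diss}, which identifies the dissipation caused by large partial derivatives with its exact constant $\vb$. Losing a constant factor there would change the exponent of $d$.

\section{Strategy of the Proof}

Rescaling space and time by $\sqrt L$, we assume $L=\lambda=1$ and $m=1/\kappa$. Set
\[
\ell=\log d,\qquad\eta=\ell^{-1},\qquad\delta=\ell^{-6},\qquad\Lambda=\ell^{11}.
\]
A quantity is \emph{negligible}, written $\negl$, if it is $O(d^{-k})$ for every $k$, uniformly in all other parameters. An event is \emph{typical} if its complement has negligible probability. The lemmas of this section are proved in the appendix. The first one holds for any potential.

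\begin{lemma}\label{lem:motion}
On a typical event, $|X_0|_\infty\le\ell$, and for all $i$ and all $0\le s\le t\le d^2$,
\begin{subequations}
\begin{align}
|X_t^{(i)}-X_s^{(i)}|&\le(1+\delta)\vb(t-s)+\Lambda,\label{eq:M1}\\
\pm(X_t^{(i)}-X_s^{(i)})&\ge(1-\delta)\vb(t-s)-\Lambda\quad\text{if }\pm\partial_iU(X_r)\le-\Lambda\text{ for all }r\in(s,t).\label{eq:M2}
\end{align}
\end{subequations}
\end{lemma}

\paragraph{The example.} Let $\kappa$ be as in Theorem~\ref{thm:lower}, and set
\begin{gather*}
n=\lfloor d/4\rfloor,\qquad q=\frac{1-\eta}{1+\eta},\qquad K=\ell^7,\qquad A=n\ell^{-26},\qquad t_0=\kappa\ell^{-13},\qquad\omega=\frac{\ell^{17}}{t_0},\\
t_j=(1+\eta)^jt_0,\qquad a_j=q^j\frac{A}{\ell^9t_0},\qquad n_j^*=\frac{a_j}{10K\omega t_j}.
\end{gather*}
Note that $t_0\ge\ell^{37}$ and $\omega\delta t_0=\Lambda\le\delta t_0$. We have $n_0^*=n\ell^{-46}/(10\kappa)\ge\ell^3$ and $n_{j+1}^*/n_j^*=(1-\eta)(1+\eta)^{-2}$. Let $J$ be the last index with $n_J^*\ge1$. For $0\le j\le J$ put $n_j=\lfloor n_j^*\rfloor$ and $F_j=a_j/n_j$. Then
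\begin{equation}\label{eq:sizes}
J\le\ell^2,\qquad\sum_{k\ge j}n_k\le2\ell n_j,\qquad n_{j+1}\ge\frac{n_j}4\ \ (j<J),\qquad10\le\frac{F_j}{K\omega t_j}\le20 .
\end{equation}
Since $n_j^*t_j^3=(1-\eta^2)^jn_0^*t_0^3$ and $1\le n_J^*\le2$,
\begin{equation}\label{eq:tJ}
c\,\kappa^2d\,\ell^{-85}\le t_J^3\le C\kappa^2d\,\ell^{-85}.
\end{equation}

Split the variable as $x=(x^\circ,z,y)$. The block $z\in\R^n$ serves as a clock. The coordinates of $y$ are divided into groups $I_0,\dots,I_J$ of sizes $n_0,\dots,n_J$. Their total number $N$ is at most $d/4$, so $x^\circ$ has at least $d/2$ coordinates. Write $Y_i=y_i/\vb$, and let $\bar Y_j$ be the average of $Y_i$ over $I_j$. Define
\begin{equation}\label{eq:uj}
\zeta=\frac{|z|^2}{2nt_0},\qquad u_j=\frac{\bar Y_j-q\bar Y_{j+1}}{t_j}-\frac1{Kn_jt_j}\sum_{k>j}n_k\bar Y_k\quad(0\le j<J).
\end{equation}
Choose a smooth convex $\psi$ with $\psi=0$ on $(-\infty,\eta^4]$, $\psi'=1$ on $[2\eta^4,\infty)$ and $\psi''\le2\ell^4$. Choose a smooth $\beta:\R\to[0,1]$ that is supported in $[\delta,1+\delta]$, equals $1$ on $[2\delta,1]$, and satisfies $|\beta'|\le C/\delta$ and $|\beta''|\le C/\delta^2$. The potential is
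\begin{equation}\label{eq:U}
U=U_*+\Phi(y)-\beta(\zeta)\Gamma(y),
\end{equation}
where
\[
U_*=\frac12|x^\circ|^2+m|z|^2+\frac\omega2|y|^2,\qquad\Phi=\vb\sum_{j<J}a_jt_j\psi(u_j),\qquad\Gamma=A\tanh\Bigl(\frac{2F_0}A\sum_iy_i\Bigr).
\]
While the clock expands from its concentrated initial state, the last term of \eqref{eq:U} pushes all groups outward. It switches off near time $t_0$. After that, $\Phi$ keeps group $j$ moving outward until about time $t_j$. The next three lemmas make this precise.

\begin{lemma}\label{lem:static}
The potential \eqref{eq:U} satisfies Assumption~\ref{as:U}. Let $\mu_*\propto e^{-U_*}$ and $\mathcal T=\{\zeta\ge2,\ |y|_\infty\le\delta t_0\}$. Then $\TV(\mu,\mu_*)$, $\mu(\mathcal T^c)$ and $|\bar x|$ are negligible.
\end{lemma}

\begin{lemma}\label{lem:clock}
On a typical event, $\zeta(t)=t/t_0+O(\delta)$ for $t\le2t_0$, and $\zeta(t)\ge\frac32$ for $2t_0\le t\le d$.
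\end{lemma}

\begin{lemma}\label{lem:relay}
On the intersection of the events of Lemmas~\ref{lem:motion} and~\ref{lem:clock}, every $i\in I_J$ satisfies $Y_i(t)=t+O(\delta(t+t_0))$ for all $t\le t_J/2$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Part (a) is contained in Lemma~\ref{lem:static}. On a typical event, $X_t\notin\mathcal T$ for $t\le t_0$ by Lemma~\ref{lem:clock}, and for $t_0\le t\le t_J/2$ by Lemma~\ref{lem:relay}. Since $\mu(\mathcal T^c)$ is negligible, (b) follows from \eqref{eq:tJ}. Each coordinate of $x^\circ$, with its velocity, is a stationary zigzag process for $\mathcal N(0,1)$. Its mean bouncing rate is $\vb^2/2=1/\pi$, which gives (c).
\end{proof}

\paragraph{The upper bound.} Now let $U$ be any potential satisfying Assumption~\ref{as:U} with $\kappa\le d$. Let $r(t)$ be either $r_0$ or $r_0+t$, where $\kappa\ell^{16}\le r_0\le d^2$. We allow any initial law $p_0\le e^{d^2}\barmu$ such that, uniformly in $t\le d^2$, the event
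\begin{equation}\label{eq:box}
|V_t|_\infty\le\ell,\qquad|X_t-\bar x|_\infty\le(1+\eta)\vb\,r(t)
\end{equation}
is typical. The bound $p_t:=\rho(X_t,V_t)\le e^{d^2}\barmu$ persists in time, so every fixed moment of $(X_t,V_t)$ is polynomial in $d$. By Cauchy--Schwarz, the complement of \eqref{eq:box} contributes negligibly to all expectations below.

Write $H=\KL(p_t\,\Vert\,\barmu)=H_x+H_v$, where $H_x=\KL(\rho(X_t)\,\Vert\,\mu)$ and $H_v=\E\,\KL(\rho(V_t\mid X_t)\,\Vert\,\nu)$. To isolate the large partial derivatives, let
\[
\phi(u)=0\quad(u\le\ell^6),\qquad\phi(u)=\int_{\ell^6}^u\min\bigl\{1,e^{(s-2\ell^6)/\ell^4}\bigr\}\ud s\quad(u\ge\ell^6).
\]
With $\phi'$ denoting the right derivative,
\begin{equation}\label{eq:phi}
(u-2\ell^6)_+\le\phi(u)\le(u-\ell^6)_+,\qquad0\le\phi'\le\min\{1,\ \ell^{-4}\phi+e^{-\ell^2}\}.
\end{equation}
Put $g=\nabla U(x)$ and $\phi_i=\phi(|g_i|)$, and define
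\[
G=\sum_i\phi_i,\qquad G_\pm=\sum_i\phi_i|v_i|\mathbf 1_{\{\pm v_ig_i>0\}} .
\]
Expectations of these functions are taken under $p_t$. Differential inequalities are meant in the sense of distributions on $(0,d^2)$. The next two lemmas are the rigorous forms of the two halves of \eqref{eq:heur}.

\begin{lemma}\label{lem:diss}
There is a function $\widetilde H(t)$ such that $|\widetilde H-H|\le\eta H+\negl$ and
\[
-\widetilde H'\ge\tfrac12H_v+(1-3\eta)\vb\,\E[G+2\ell G_+]-\negl .
\]
\end{lemma}

\begin{lemma}\label{lem:transport}
The function $w(t)=\frac12W_2^2(\rho(X_t),\mu)$ satisfies $|w'|\le\sqrt\kappa\,H$ and
\[
w''\le-(1-\eta)H+r(t)\Bigl(\tfrac12H_v+(1+2\eta)\vb\,\E[G+2\ell G_+]\Bigr)+\negl .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\hat r=(1+6\eta)r$. The two lemmas give $w''+\hat r\widetilde H'\le-(1-\eta)H+\negl$. Since $\sqrt\kappa/\hat r\le\eta$ and $0\le\hat r'\le2$, the function $\mathcal E=\widetilde H+w'/\hat r$ satisfies
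\[
|\mathcal E-H|\le2\eta H+\negl,\qquad\mathcal E'\le-\frac{1-C\eta}{r}\,\mathcal E+\negl .
\]
Gr\"onwall's inequality and the monotonicity of $H$ yield
\begin{equation}\label{eq:gronwall}
H(t)\le2H(0)\exp\Bigl(-(1-C\eta)\int_0^t\frac{\ud s}{r(s)}\Bigr)+\negl,\qquad t\le d^2 .
\end{equation}
We use this estimate twice.

For the feasible start, $|V_t|_\infty$ has the same law at all times. By \eqref{eq:M1}, condition \eqref{eq:box} holds with $r(t)=r_0+t$ and $r_0=(\kappa+\Delta)\ell^{16}$. The factor $(1+t/r_0)^{C\eta}$ is bounded for $t\le d^2$, so \eqref{eq:gronwall} gives \eqref{eq:decay}.

Next let $T_1=(\kappa(\kappa+\Delta)d/\varepsilon)^{1/3}$. Then $\kappa\le T_1\le2d^{4/3}$ and $\kappa/\varepsilon\le T_1^2$. Put $R=4(H(T_1)+1)/\varepsilon$. Since $H(0)\le d\ell$, \eqref{eq:decay} gives
\[
\kappa R\le C\ell^{17}T_1^2 .
\]
The density $f=\ud p_{T_1}/\ud\barmu$ satisfies $\int(\log f)_+\ud p_{T_1}\le H(T_1)+1$, so $p_{T_1}(f>e^R)\le\varepsilon/4$. Restart the process from $p_{T_1}$ conditioned on $\{f\le e^R\}$. After a further time $t$, its law is bounded by both $2p_{T_1+t}$ and $2e^R\barmu$.

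The first bound gives the required density and velocity conditions. For the position, strong log-concavity gives $\mu(|x-\bar x|_\infty>u)\le2de^{-u^2/(2\kappa)}$. The second bound then shows that \eqref{eq:box} is typical with the constant radius $r=\ell^{16}T_1$. By \eqref{eq:gronwall}, the restarted process has relative entropy at most $d^{-3}$ after time $12\ell r$. Pinsker's inequality gives
\[
\TV(p_{T_1+12\ell r},\barmu)\le\varepsilon/4+d^{-3/2}\le\varepsilon,
\]
and this distance is nonincreasing in time.
\end{proof}

\section{Discussion}

From the feasible start, the worst-case mixing time of the zigzag process is $\widetilde\Theta(\sqrt{\kappa d})$ in general and $\widetilde\Theta(\kappa^{2/3}d^{1/3})$ when the mean is near the mode, in units of $L^{-1/2}$ and in our range of $\kappa$. Both lower bounds are in total variation. The need for a warm start in \cite{LW} is therefore not an effect of the $\chi^2$ divergence, and knowing the mean does not remove it.

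\smallskip

Lu and Wang also raise the problem of controlling the partial derivatives along a trajectory, with the aim of capping the bouncing rates at order $\sqrt L\log d$. From the feasible start there is no such control, even when $\Delta$ is negligible. Step 3 of Appendix~\ref{app:relay} shows that a typical trajectory of our example meets partial derivatives of size at least $\sqrt L(d/\kappa)^{1/3}$. This does not contradict \cite[Conjecture 2]{LW}, whose bound involves the initial $\chi^2$ divergence.

\smallskip

Our results are asymptotic, and we have not optimized the powers of $\log d$ or the dependence on $\varepsilon$. Theorems~\ref{thm:lower} and~\ref{thm:upper} concern the refreshing rate $\sqrt L$, and Theorem~\ref{thm:lower} does not cover bounded $\kappa$. The example is not an even function, so we do not know whether Theorem~\ref{thm:upper} is sharp for even potentials. It also depends on a non-Gaussian region of negligible mass through which the process has to pass. We expect that this cannot be avoided.

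\begin{conjecture}
For Gaussian targets satisfying Assumption~\ref{as:U} with $\kappa\le d$, the zigzag process started from \eqref{eq:start} has $\sqrt L\,\Tmix=\widetilde O(\kappa)$.
\end{conjecture}

\appendix

\section{Proof of Lemma~\ref{lem:motion}}\label{app:motion}

\begin{proof}
Construct the process from independent ingredients: $X_0$, the refreshment times, the Gaussian velocities drawn at those times and at time $0$, and unit-rate Poisson processes $\Pi_1,\dots,\Pi_d$. Coordinate $i$ bounces when its integrated bouncing rate reaches a point of $\Pi_i$. The following events are typical.
\begin{enumerate}
\item[(i)] $|X_0|_\infty\le\ell$, and $|V_t|_\infty\le\ell$ for all $t\le d^2$.
\item[(ii)] Within $[0,d^6]$, the refreshment process and each $\Pi_i$ have no gap longer than $\ell^2$, and have at most $\ell^2(h+1)$ points in any interval of length $h$.
\item[(iii)] $\bigl|\int_s^t|V_r^{(i)}|\ud r-\vb(t-s)\bigr|\le\ell^2\sqrt{t-s}+4\ell$ for all $i$ and all $s\le t\le d^2$.
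\end{enumerate}
Items (i) and (ii) follow from union bounds. For (iii), condition on refreshment times satisfying (ii). Bounces preserve $|V^{(i)}|$, so the integral is a function of the Gaussian draws alone. It has mean $\vb(t-s)$ and Lipschitz constant at most $\ell\sqrt{t-s}$. Apply Gaussian concentration for integer $s,t$, and interpolate using (i).

Since $\ell^2\sqrt h\le\delta\vb h/2+C\ell^{10}$, (iii) implies \eqref{eq:M1}. For \eqref{eq:M2}, note first that (i) and $|\nabla U(x)|\le|x|$ keep all integrated rates below $d^6$. Consider the part of $(s,t)$ between two consecutive refreshments. While the coordinate moves uphill, its integrated rate grows by at least $\Lambda$ per unit distance. By (ii), it moves uphill a distance at most $\ell^2/\Lambda$ before it bounces, and then its rate is zero until the next refreshment. The total uphill distance is thus at most $\ell^{-9}(\ell^2(t-s+1)+1)$. Subtracting twice this amount from the path length in (iii) gives \eqref{eq:M2}.
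\end{proof}

\section{Proof of Lemma~\ref{lem:static}}

\begin{proof}
Each $u_j$ is linear, and $|\nabla u_j|^2\le C/(n_jt_j^2)$ by \eqref{eq:sizes}. Hence $\Phi$ is convex, and
\[
\|\nabla^2\Phi\|\le C\ell^4\sum_{j<J}F_j/t_j\le C\ell^{13}\omega=C\ell^{43}/\kappa .
\]
On the support of $\beta$ we have $|\nabla\zeta|^2\le4/(nt_0)$ and $\nabla^2\zeta=\Id/(nt_0)$. Also $|\Gamma|\le A$, $|\nabla\Gamma|\le2F_0\sqrt N$ and $\|\nabla^2\Gamma\|\le4F_0^2N/A$. By \eqref{eq:sizes}, $F_0^2N\le2\ell F_0a_0\le40\omega A/\ell$. The second derivative of $\beta(\zeta)\Gamma$ in a direction $(\dot z,\dot y)$ is therefore at most
\[
C\Bigl(\frac A{\delta^2nt_0}|\dot z|^2+\frac{F_0^2N}A|\dot y|^2\Bigr)\le\frac C\ell\bigl(m|\dot z|^2+\omega|\dot y|^2\bigr)
\]
in absolute value. Since $\omega=\ell^{30}m$ and $\kappa\ge\ell^{50}$, we obtain $m\Id\le\nabla^2U\le\Id$. Near the origin $U=U_*$, so Assumption~\ref{as:U} holds.

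On $\mathcal T$ we have $\beta(\zeta)=0$ and $u_j\le C\delta\le\eta^4$, so $U=U_*$ there. Moreover $U\ge U_*-A\mathbf 1_{\{\zeta<2\}}$ everywhere. Under $\mu_*$, the event $\zeta<2$ says that a $\chi_n^2$ variable is below $8n\ell^{-13}$, which has probability at most $e^{-n}$. Thus
\[
\int|e^{U_*-U}-1|\ud\mu_*\le\mu_*(|y|_\infty>\delta t_0)+e^A\mu_*(\zeta<2)\le2de^{-\omega\delta^2t_0^2/2}+e^{A-n}=\negl .
\]
This bounds both $\TV(\mu,\mu_*)$ and $\mu(\mathcal T^c)$. Finally, $\mu_*$ is centered and both measures have second moment at most $\kappa d$. Cauchy--Schwarz gives $|\bar x|^2\le4\kappa d\,\TV(\mu,\mu_*)$.
\end{proof}

\section{Proof of Lemma~\ref{lem:clock}}

\begin{proof}
We work on the events (i) and (ii) of Appendix~\ref{app:motion}, and count $0$ as a refreshment time. Let $s\le t\le d^2$ be refreshment times with $t-s\le4t_0$. Let $h_k$ be the gaps between refreshments in $[s,t]$, and $Z_k\in\R^n$ the clock velocities drawn at their left endpoints. Write
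\[
z(t)=z(s)+B+Q,\qquad B=\sum_kh_kZ_k,
\]
so that $Q$ is the effect of the bounces. There are polynomially many pairs $(s,t)$, so the typical events below hold for all pairs at once.

The variables $h_k^2-2h_k$ are independent and centered, and at most $5\ell^2t_0$ of them occur. Truncate the gaps at $\ell^2$ and apply Hoeffding's inequality to each fixed block of indices. Typically,
\[
\sum_kh_k^2=2(t-s)+O(\ell^6\sqrt{t_0})=2(t-s)+O(\delta t_0).
\]
Given the refreshment times and $z(s)$, the vector $B$ has law $\mathcal N(0,\sum_kh_k^2\,\Id)$. So typically
\[
|B|^2=2n(t-s)+O(\delta nt_0),\qquad|z(s)\cdot B|\le C\ell\sqrt{t_0}\,|z(s)|\le\delta(|z(s)|^2+nt_0).
\]

From \eqref{eq:U}, $|\partial_{z_i}U|\le3m|z_i|$. By (i) and (ii), $z_i$ bounces at most $\ell^2(1+3m\ell\int_s^t|z_i|)$ times in $[s,t]$. Each gap containing such a bounce contributes at most $2\ell^3$ to $|Q_i|$. Minkowski's inequality and $mt_0=\ell^{-13}$ give
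\[
|Q|\le2\ell^5\sqrt n+24\ell^{-7}\sup_{[s,t]}|z| .
\]
Between consecutive refreshments, $z$ moves by at most $\ell^3\sqrt n\le\delta\sqrt{nt_0}$. Applying the bounds on $B$ and $Q$ at every refreshment time in $[s,t]$, we get $\sup_{[s,t]}|z|\le C(|z(s)|+\sqrt{nt_0})$. Hence $|Q|\le\delta(|z(s)|+\sqrt{nt_0})$, and
\[
\zeta(t)=\zeta(s)+\frac{t-s}{t_0}+O\bigl(\delta(1+\zeta(s))\bigr).
\]
The bound on the motion between refreshments extends this to all $s\le t\le d$ with $t-s\le2t_0$. Since $\zeta(0)\le\ell^2/t_0\le\delta$, the choices $s=0$ and $s=t-2t_0$ give the two claims.
\end{proof}

\section{Proof of Lemma~\ref{lem:relay}}\label{app:relay}

\begin{proof}
The argument is deterministic, and no implied constant depends on $j$. Let $\theta_j=\psi'(u_j)\in[0,1]$ for $0\le j<J$, and $\theta_{-1}=\theta_J=0$. Since $qa_{j-1}=a_j$, for $i\in I_j$ we have
\begin{equation}\label{eq:force}
\partial_iU=\omega y_i+F_j(\theta_j-\theta_{j-1})-\frac1K\sum_{k<j}F_k\theta_k-\beta(\zeta)\partial_i\Gamma,\qquad\partial_i\Gamma>0 .
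\end{equation}
By Lemma~\ref{lem:clock} there is $t_*=C\delta t_0$ such that $\beta(\zeta)=1$ on $[t_*,t_0-t_*]$ and $\beta(\zeta)=0$ on $[t_0+t_*,d]$. Define the turning times, possibly infinite, by
\[
s_0=t_0-t_*,\qquad s_{j+1}=\inf\{t\ge s_j:u_j(t)\le2\eta^4\},\qquad s_j'=s_j+\eta^3t_j .
\]
Note that $s_0'\ge t_0+t_*$. We claim that the following hold at every time $t\le t_J/2$:
\begin{subequations}\label{eq:boot}
\begin{align}
\partial_iU(X_t)&<-\Lambda&&\text{if }i\in I_j\text{ and }t_*\le t\le s_j,\label{eq:Ba}\\
u_j(t)&<\eta^4&&\text{if }j<J\text{ and }t\ge s_{j+1}'.\label{eq:Bb}
\end{align}
\end{subequations}
The set of times at which \eqref{eq:boot} fails is closed. Let $\tau$ be the smaller of $t_J/2$ and the first such time. It suffices to prove \eqref{eq:boot} at time $\tau$.

\smallskip
\emph{Step 1: consequences of \eqref{eq:boot} on $[0,\tau)$.} By \eqref{eq:Ba} and Lemma~\ref{lem:motion},
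\begin{equation}\label{eq:out}
Y_i(t)=t+O(\delta(t+t_0))\qquad(i\in I_j,\ t\le s_j\wedge\tau).
\end{equation}
By \eqref{eq:Bb} and \eqref{eq:force},
\begin{equation}\label{eq:free}
\partial_iU(X_t)\ge\omega y_i(t)\qquad(i\in I_j,\ s_j'\le t<\tau),\qquad\text{with equality if }t\ge s_{j+1}'.
\end{equation}
By \eqref{eq:M1} and \eqref{eq:sizes}, the last term of $u_j$ in \eqref{eq:uj} is $O(\ell/K)=O(\delta)$ for $t\le2t_j$.

\smallskip
\emph{Step 2: the turning times.} Suppose that $j<J$, $s_j\le\tau$ and $|s_j/t_j-1|\le\frac1{100}$. Let $i\in I_j$ and $s_j\le t\le\tau\wedge\frac32t_j$. By \eqref{eq:out} and \eqref{eq:M1}, $Y_i(t)\ge t_j/4$. So \eqref{eq:free} gives $\partial_iU\ge\Lambda$ from time $s_j'$ on, and Lemma~\ref{lem:motion} yields
\begin{equation}\label{eq:back}
Y_i(t)=2s_j-t+O(\eta^3t_j).
\end{equation}
If also $t\le s_{j+1}$, then group $j+1$ obeys \eqref{eq:out}. Since $1+q=2/(1+\eta)$,
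\[
u_j(t)=\frac2{t_{j+1}}\bigl((1+\eta)s_j-t\bigr)+O(\eta^3).
\]
It follows that $s_{j+1}\wedge\tau\le(1+\eta)s_j+C\eta^3t_j$, and that
\begin{equation}\label{eq:rec}
s_{j+1}=(1+\eta)s_j+O(\eta^3t_j)>s_j'\qquad\text{if }s_{j+1}\le\tau .
\end{equation}
The ratio $s_j/t_j$ thus changes by $O(\eta^3)$ at each step, and there are at most $\eta^{-2}$ steps. By induction, $s_j=(1+O(\eta))t_j$ whenever $s_j\le\tau$. In particular
\begin{equation}\label{eq:times}
s_J>\tau,\qquad s_j\wedge\tau\le(1+C\eta)t_j\quad\text{for all }j .
\end{equation}

\smallskip
\emph{Step 3: proof of \eqref{eq:Ba} at time $\tau$.} Let $i\in I_j$ and $t_*\le\tau\le s_j$. We first show that $\theta_j\le\theta_{j-1}$ if $j\ge1$. This is clear for $j=J$. If $\tau>s_{j-1}$, then $u_{j-1}\ge2\eta^4$ by the definition of $s_j$, so $\theta_{j-1}=1$. In the remaining case, groups $j-1$, $j$ and $j+1$ all obey \eqref{eq:out}. Then $u_k=(1-q)\tau/t_k+O(\delta)$ for $k=j-1,j$, and
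\[
u_{j-1}-u_j=\eta u_j+O(\eta^6).
\]
So either $u_j\le\eta^4$ and $\theta_j=0$, or $u_{j-1}>u_j$. In both cases $\theta_j\le\theta_{j-1}$.

If $\tau\le s_0$, then $\beta(\zeta)=1$. The argument of $\tanh$ in $\Gamma$ is $O(\ell a_0t_0/A)=O(\ell^{-8})$, so $\partial_i\Gamma\ge\frac32F_0$. By \eqref{eq:force},
\[
\partial_iU\le2\omega t_0+F_0-\tfrac32F_0<-\Lambda .
\]
If $\tau>s_0$, then $s_k<\tau\le s_{k+1}$ for some $k<j$. In that case $\theta_k=1$, and $y_i\le2t_k$ by \eqref{eq:times}. Hence
\[
\partial_iU\le2\omega t_k-F_k/K\le-8\omega t_k<-\Lambda .
\]

\smallskip
\emph{Step 4: proof of \eqref{eq:Bb} at time $\tau$.} Every coordinate of $y$ satisfies
\begin{equation}\label{eq:floor}
Y_i\ge-C\delta t_0\qquad\text{on }[0,\tau].
\end{equation}
For $i\in I_k$, this follows from \eqref{eq:out} up to time $s_k$ and from \eqref{eq:back} up to time $s_{k+1}'$. Afterwards $\partial_iU=\omega y_i$, which is at most $-\Lambda$ when $y_i\le-\delta t_0$. Applying \eqref{eq:M2} to an excursion below that level proves \eqref{eq:floor}.

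Now let $\tau\ge s_{j+1}'$, and put $s=s_{j+1}$ and $h=\tau-s\ge\eta^3t_{j+1}$. We have
\begin{equation}\label{eq:two}
\begin{aligned}
Y_i(\tau)&\le\bigl(Y_i(s)-(1-\delta)h\bigr)_++C\delta t_j&&(i\in I_j),\\
Y_i(\tau)&\ge\bigl(s-(1+\delta)h\bigr)_+-C\delta t_j&&(i\in I_{j+1}).
\end{aligned}
\end{equation}
For the first line, use \eqref{eq:free} and \eqref{eq:M2} from the last time in $[s,\tau]$ at which $y_i\le\delta t_0$, or from $s$ if there is no such time. The second line follows from \eqref{eq:out} at time $s$, \eqref{eq:M1} and \eqref{eq:floor}. By \eqref{eq:floor}, the last term in \eqref{eq:uj} adds at most $C\delta$ to $u_j(\tau)$. By \eqref{eq:back} and \eqref{eq:rec}, $Y_i(s)=qs+O(\eta^3t_j)$ for $i\in I_j$.

Suppose that $h\le t_j/2$. Then the arguments of both positive parts in \eqref{eq:two} are positive. From $u_j(s)\le2\eta^4$ we get $\bar Y_j(s)\le qs+2\eta^4t_j+C\delta t_j$. Therefore
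\[
u_j(\tau)\le2\eta^4-(1-q)h/t_j+C\delta\le C\delta,
\]
because $(1-q)t_{j+1}=2\eta t_j$.

Suppose instead that $h>t_j/2$. Then $(1-q-2\delta)h\ge\eta t_j/2$, which exceeds the error $O(\eta^3t_j)$ in $Y_i(s)$. So $Y_i(s)-(1-\delta)h\le q(s-(1+\delta)h)$ for all $i\in I_j$, and \eqref{eq:two} again gives $u_j(\tau)\le C\delta$.

Since $C\delta<\eta^4$, \eqref{eq:Bb} holds. We conclude that $\tau=t_J/2$, and the lemma follows from \eqref{eq:out} and $s_J>\tau$.
\end{proof}

\section{Proof of Lemma~\ref{lem:diss}}

We use Talagrand's inequality \cite[Chapter 9]{Vil}: a measure $\pi$ with $\alpha$-strongly convex potential satisfies $W_2^2(\cdot,\pi)\le\frac2\alpha\KL(\cdot\,\Vert\,\pi)$. Apply it to $\nu$, conditionally on $X_t$. If $h(x,\cdot)$ is $M(x)$-Lipschitz, we obtain
\begin{equation}\label{eq:T1}
\E h(X_t,V_t)\le\E\int h(X_t,\cdot)\ud\nu+\sqrt{2H_v\,\E M^2}.
\end{equation}
The same holds when $h$ and $M$ also depend on a random variable independent of $(X_t,V_t)$.

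\begin{proof}
Let $f=\ud p_t/\ud\barmu$ and $f^i(x,v)=f(x,v-2v_ie_i)$. The entropy balance, as in \cite[(9)]{MW}, reads
\[
-H'=\int\Bigl(f-\int f\ud\nu\Bigr)\log f\ud\barmu+\sum_i\int(v_ig_i)_+\Bigl(f\log\frac f{f^i}-f+f^i\Bigr)\ud\barmu .
\]
When $f$ is bounded above and away from zero, this is the chain rule along the lines of free transport, on which $f$ is absolutely continuous. The first integral is at least $H_v$ by Jensen's inequality. The bracket in the second is nonnegative, so we may replace $(v_ig_i)_+$ by the smaller weight $\phi_i|v_i|\mathbf 1_{\{v_ig_i>0\}}$. The bracket is also at least $\vartheta f-(e^\vartheta-1)f^i$ for every real $\vartheta$. Taking $\vartheta=-\ell$ and flipping $v_i$ in the term with $f^i$ gives
\begin{equation}\label{eq:H}
H'\le-H_v-(1-\eta)\E G_-+\ell\,\E G_+ .
\end{equation}
For general bounded $f$, apply \eqref{eq:H} to the solution $(1-\sigma)f+\sigma$ and let $\sigma\to0$.

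We must convert $G_-$ into $\vb G$ and remove $G_+$. Define
\[
\Psi_1=\sum_i\phi_i\mathbf 1_{\{v_ig_i>0\}},\qquad\Psi_2=\sum_i\phi_i|v_i|=G_++G_-,\qquad D=\sum_i\phi'(|g_i|)\,|(\nabla^2U\,v)_i| .
\]
Both $\Psi_1$ and $\Psi_2$ are Lipschitz in $x$ for fixed $v$, because $\phi$ vanishes near zero. Free transport changes them at rates at most $D$ and $|v|_\infty D$. A refreshment replaces them on average by $G/2$ and $\vb G$. A bounce of coordinate $i$ preserves $\Psi_2$ and lowers $\Psi_1$ by $\phi_i$, and $|g_i|\ge\ell^6$ whenever $\phi_i>0$. Dynkin's formula gives
\[
(\E\Psi_1)'\le\E\bigl[G/2-\ell^6G_++D\bigr],\qquad(\E\Psi_2)'\ge\E\bigl[\vb G-G_+-G_--\ell D\bigr]-\negl .
\]
Set $\widetilde H=H+\eta\,\E\Psi_1-(1-\eta)\E\Psi_2$. Together with \eqref{eq:H} and $\vb\ge\frac12$, we obtain
\[
\widetilde H'\le-H_v-(1-2\eta)\vb\,\E G-(\ell^5-\ell-1)\E G_++2\ell\,\E D+\negl .
\]
Since $\|\nabla^2U\|\le1$, the function $D(x,\cdot)$ has $\nu$-mean at most $\sum_i\phi'(|g_i|)$ and squared Lipschitz constant at most $\sum_i\phi'(|g_i|)^2$. By \eqref{eq:phi}, both are at most $\ell^{-4}G+\negl$. So \eqref{eq:T1} gives
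\[
2\ell\,\E D\le\tfrac12H_v+(2\ell^{-3}+4\ell^{-2})\E G+\negl ,
\]
which proves the differential inequality.

It remains to compare $\widetilde H$ with $H$. Smoothness gives $b\cdot\nabla U(x)-U(x)\le|b|^2/2-U(x-b)$ for every $b\in\R^d$. Integrating the exponential yields the known sub-Gaussian bound $\int e^{b\cdot\nabla U}\ud\mu\le e^{|b|^2/2}$ (see \cite{AC}). By \eqref{eq:phi},
\[
\int e^{\ell^6G}\ud\mu\le\sum_{b\in\{0,\pm\ell^6\}^d}\int e^{b\cdot\nabla U-|b|^2}\ud\mu\le\bigl(1+2e^{-\ell^{12}/2}\bigr)^d .
\]
The variational formula for entropy now gives $\E G\le\ell^{-6}H+\negl$. Since $\Psi_1\le G$ and $\Psi_2\le|v|_\infty G$, the comparison follows.
\end{proof}

\section{Proof of Lemma~\ref{lem:transport}}

\begin{proof}
The first two steps adapt the second-variation argument of \cite{Lu}. We mollify the position so that no regularity of $p_t$ is needed.

\smallskip
\emph{Step 1: second variation.} Let $\Xi$ be independent of the process, with density proportional to $\exp(-\sqrt{1+|x|^2})$. For $\sigma\in(0,1]$, let $k$ be the density of $\sigma\Xi$ and put $X^\sigma_t=X_t+\sigma\Xi$. Let $\varrho$ be the density of $X_t^\sigma$, and let $b$ and $\Sigma$ be the conditional mean and covariance of $V_t$ given $X_t^\sigma$. The vector $\alpha=\mathcal Lv$ has components $\alpha_i=-2v_i^2g_i\mathbf 1_{\{v_ig_i>0\}}-v_i$. Dynkin's formula gives
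\begin{equation}\label{eq:euler}
\partial_t\varrho+\dv(\varrho b)=0,\qquad\varrho\,(\partial_tb+b\cdot\nabla b)=-\dv(\varrho\Sigma)+\varrho\,\E[\alpha\mid X_t^\sigma].
\end{equation}
We have $|\nabla\log k|\le1/\sigma$, and $p_t$ has Gaussian tails uniformly in $t$. Hence $\varrho$ is comparable to $k$. Likewise the first derivatives of $\varrho$, the fields $\varrho b$ and $\varrho\Sigma$, and their first derivatives are continuous and bounded by multiples of $k$. These multiples may depend on $\sigma$ and $d$, and they do not enter the estimates. In particular $b$ is $C^1$ and bounded, with bounded derivatives, and its flow $\Theta_{t,s}$ transports $\varrho_t$ to $\varrho_s$.

Let $w_\sigma(t)=\frac12W_2^2(\varrho_t,\mu)$. Fix $t$, let $S$ be the Brenier map from $\varrho_t$ to $\mu$, and put $\xi=X_t^\sigma-S(X_t^\sigma)$. Then
\[
w_\sigma(s)\le\tfrac12\E|\Theta_{t,s}(X_t^\sigma)-S(X_t^\sigma)|^2,
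\]
with equality at $s=t$. The right side is $C^2$ in $s$, with second derivative bounded uniformly for $s,t\le d^2$. So $w_\sigma$ is semiconcave, and its distributional second derivative is at most its pointwise one. For almost every $t$,
\begin{equation}\label{eq:var}
w_\sigma'=\E[\xi\cdot b],\qquad w_\sigma''\le\E|b|^2+\E[\xi\cdot(\partial_tb+b\cdot\nabla b)] .
\end{equation}

\smallskip
\emph{Step 2: entropy terms.} We use two facts about the Brenier map \cite[Chapters 2 and 4]{Vil}. It is the gradient of a convex function, so its distributional derivative dominates its almost-everywhere derivative $\nabla S\ge0$. It also satisfies $\varrho=(\mu\circ S)\det\nabla S$ almost everywhere, where $\mu$ denotes the density.

Insert \eqref{eq:euler} in \eqref{eq:var} and integrate by parts against a cutoff. The cutoff errors vanish because $\Sigma$ is bounded and $\xi\in L^2$. By the first fact,
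\[
w_\sigma''\le\E\bigl[|b|^2+\tr\Sigma-\tr(\Sigma\nabla S)\bigr]+\E[\xi\cdot\alpha].
\]
We have $\tr(\Sigma\nabla S)\ge d+\log\det\Sigma+\log\det\nabla S$. Gaussians maximize entropy at given covariance, so data processing gives
\[
\E\bigl[|b|^2+\tr\Sigma-d-\log\det\Sigma\bigr]\le2H_v,\qquad\text{and in particular}\qquad\E|b|^2\le2H_v .
\]
By the second fact and the convexity of $U$,
\[
\E\log\det\nabla S=\KL(\varrho\,\Vert\,\mu)+\E\bigl[U(S(X^\sigma_t))-U(X^\sigma_t)\bigr]\ge\KL(\varrho\,\Vert\,\mu)-\E[\xi\cdot\nabla U(X_t^\sigma)].
\]
Write $o(1)$ for terms that vanish as $\sigma\to0$ with $d$ fixed, uniformly in $t$. We have shown that
\begin{equation}\label{eq:wsigma}
|w_\sigma'|\le2\sqrt{w_\sigma H_v},\qquad w_\sigma''\le2H_v-\KL(\varrho\,\Vert\,\mu)+\E[\xi\cdot(g+\alpha)]+o(1).
\end{equation}

\smallskip
\emph{Step 3: the force.} Decompose $g_i=\hat g_i+\phi_i\operatorname{sgn}g_i$, where $|\hat g_i|\le2\ell^6$ by \eqref{eq:phi}. The function $\gamma_i=1-2v_i^2\mathbf 1_{\{v_ig_i>0\}}$ has $\nu$-mean zero when $g_i\ne0$, and
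\[
\xi\cdot(g+\alpha)=\sum_i\xi_i(\hat g_i\gamma_i-v_i)+\sum_i\xi_i\gamma_i\phi_i\operatorname{sgn}g_i .
\]
In the first sum, replace $v_i^2$ by $v_i^2\wedge\ell^2$ at negligible cost. The result is $9\ell^7|\xi|$-Lipschitz in $v$, and its $\nu$-mean has negligible expectation. Since $\xi$ is a function of $(X_t,\Xi)$, \eqref{eq:T1} bounds the expectation of the first sum by $18\ell^7\sqrt{w_\sigma H_v}+\negl$.

The second sum is at most $|\xi|_\infty(G+2|v|_\infty G_+)$. The point $S(X_t^\sigma)$ has law $\mu$, so typically $|S(X_t^\sigma)-\bar x|_\infty\le\ell\sqrt\kappa\le\eta\vb r$. With \eqref{eq:box}, typically $|\xi|_\infty\le(1+2\eta)\vb r+\sigma|\Xi|$. The expectation of the second sum is therefore at most $(1+2\eta)\vb r\,\E[G+2\ell G_+]+\negl+o(1)$.

\smallskip
\emph{Step 4: conclusion.} Let $\sigma\to0$. The negligible terms are uniform in $\sigma$, and $w_\sigma\to w$ uniformly. By lower semicontinuity and Fatou's lemma, we may replace $\KL(\varrho\,\Vert\,\mu)$ by $H_x$ in the limit of \eqref{eq:wsigma}. Talagrand's inequality gives $w\le\kappa H_x$. Thus $|w'|\le2\sqrt{\kappa H_xH_v}\le\sqrt\kappa H$, and
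\[
2H_v-H_x+18\ell^7\sqrt{wH_v}\le-(1-\eta)H+(3+81\kappa\ell^{15})H_v .
\]
Since $r\ge\kappa\ell^{16}$, the last coefficient is at most $r/2$.
\end{proof}

\section{Proof of Proposition~\ref{prop:gap}}

\begin{proof}
Take $L=1$, $n=\lfloor d/4\rfloor$ and $x=(x^\circ,z,y)$ with $z\in\R^n$ and $y\in\R$. Fix a smooth $\beta_1:\R\to[0,1]$ that vanishes on $(-\infty,\frac14]$ and equals $1$ on $[\frac12,\infty)$. Let
\[
U=\tfrac12|x^\circ|^2+m|z|^2+my^2-c_0n\,\beta_1(2m|z|^2/n)\tanh\bigl(y\sqrt{m/n}\bigr).
\]
The Hessian of the last term has norm at most $Cc_0m$. This is at most $m$ for a small universal $c_0\le\frac1{32}$. The term vanishes near the origin, so Assumption~\ref{as:U} holds.

Let $\mu'$ be the product measure obtained by replacing $\beta_1$ with $1$. The two potentials differ by at most $n/32$, and only on the set $\{2m|z|^2<n/2\}$. This set has $\mu'$-probability at most $e^{-n/16}$, so $\TV(\mu,\mu')\le Ce^{-n/32}$.

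Under $\mu'$, the potential of $y$ has slope $-c_0\sqrt{mn}$ at zero and second derivative in $[m,3m]$. Its minimizer $y_*$ is therefore at least $c_0\sqrt{\kappa n}/3$, and $\int(y-y_*)^2\ud\mu'\le\kappa$. By Chebyshev's inequality, $\mu(y\ge y_*/2)\ge\frac78$.

For any refreshing rate, each coordinate has mean speed $\vb$ at all times. Hence $\E|y(t)|\le1+t$, and $\pp(y(t)\ge y_*/2)\le\frac18$ for $t\le c\sqrt{\kappa d}$. Property (c) comes from the block $x^\circ$, as in the proof of Theorem~\ref{thm:lower}.
\end{proof}

\end{document}
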